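# A Short Proof of the Risk Gap Theorem for Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Features learned from unlabeled data often help a later classifier, and the risk gap theorem of McNamara, Ong and Williamson certifies such an improvement. The theorem has a schematic form, which assumes six conditions, and a quantitative form for clustered data, whose proof rests on seven lemmas including a Vapnik–Chervonenkis bound. We prove both forms from first principles. The schematic form takes one pass through the conditions. For the quantitative form, the only probabilistic tools are a union bound over subsets, used twice, and a binomial tail bound for a single classifier. The proof recovers the original constants and improves all three error terms. Three details of the original cluster setup need repair, and we show why.

## 1 Introduction

To show that a representation helps a learner, one must bound the learner's risk from above when it uses the representation, and from below when it does not. McNamara, Ong and Williamson [MOW16] call the difference between the two risks the *risk gap*. Their main result, Theorem 2 of that paper, bounds the gap under six conditions. Their Theorem 3 verifies the conditions for a cluster representation and gives explicit constants.

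The schematic theorem was already a short chain of implications, and our proof of it only removes an intermediate theorem. The probabilistic work lies in the quantitative theorem, and our contribution is a simpler proof of that result.

Section 2 discusses earlier work. Section 3 states the schematic theorem, and Section 4 states the quantitative theorem with its three lemmas. All proofs are in Supplements A and B. Supplement C concerns the original formulation and is not used in those proofs.

### 1.1 Most of the original machinery can be dropped

Two observations shorten the argument.

1. **Uniform convergence is unnecessary.** The baseline classifier is trained on the labeled sample, while the certificate of its poor performance comes from the unlabeled sample. The unlabeled sample, with its unseen labels, is therefore an independent test set for that classifier.
2. **One estimate serves both samples.** The classifier built on the features errs only in cells missed by the unlabeled sample and in clusters missed by the labeled sample. The same union bound controls both masses.

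## 2 Related work

Several later frameworks give guarantees for representation learning [AR17, GL20, GTFJ24]. They work with different models, and we know of no proof of the present theorem other than the original one.

### 2.1 Relationship to the original proof

The setting, the algorithm and the idea of attaching labels to the unlabeled sample are from [MOW16]. The two proofs of the quantitative theorem compare as follows.

| Step | [MOW16] | This paper |
|---|---|---|
| Cells without unlabeled points | Reduction to a finite hypothesis class (Lemmas 4, 11) | Lemma 3 |
| Clusters without labeled points | Separate estimate using heavy and light bins (Lemma 10) | Lemma 3 again |
| From coverage to risk | Intermediate risk $R_C$ (Lemmas 6, 7) | Lemma 4, without $R_C$ |
| Baseline risk | Imported VC bound and VC dimension of half-spaces (Lemmas 9, 12) | Lemma 5, a binomial tail |

### 2.2 Relationship to standard techniques

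Our tools are classical. Lemma 3 is the Occam's razor argument [BEHW87], which [MOW16] already applies to the unlabeled sample. We show that it also suffices for the labeled sample, with no loss in the constant. Finer results on this *missing mass* appear in [MO03, BK12, Mou25]. Voting within estimated clusters, with one error term for each sample, was analyzed by Rigollet [Rig07].

Lemma 5 is Hoeffding's inequality [Hoe63]. Obtaining a lower bound by comparing an empirical minimum with a fixed candidate is familiar from stochastic programming [MMW99]. It was recently used for risk certificates in [KK26, Proposition 5].

## 3 When the risk gap is bounded below

### 3.1 Problem statement

Let $P_{XY}$ be a distribution on $X\times Y$ with marginal $P_X$. We observe two independent i.i.d. samples: $S_u$, of size $m_u\ge1$, from $P_X$, and $S_l$, of size $m_l\ge1$, from $P_{XY}$.

A feature learner turns $S_u$ into a map $f:X\to Z$. A hypothesis learner $h_L$ returns $h:X\to Y$ when trained on $S_l$. It returns $h^Z:Z\to Y$ when the inputs of $S_l$ are first passed through $f$. For a loss $L$, put
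$$R(g):=\mathbb E[L(g(x),y)],\qquad \Delta R:=R(h)-R(h^Z\circ f).$$

A property test is also run on $S_u$. Fix $\delta\in(0,1)$. As in [MOW16, Supplement A.3], probabilities are taken over both samples and are not conditioned on the outcome of the test.

### 3.2 The six conditions

Table 1 lists the conditions of [MOW16]. The terms $R_a,R_A,R_B,R_C,R_E$ and their thresholds depend on the application. The test *passes* when its output satisfies $\hat R_a\le\hat\epsilon_A$.

| Condition | Statement |
|---|---|
| $A$ | The test passes $\implies R_a\le\epsilon_A$ and $R_A\le\epsilon_A$ |
| $B$ | $R_A\le\epsilon_A\implies R_B\le\epsilon_B$ |
| $C$ | $R_a\le\epsilon_A\implies R_C\le\epsilon_C$ |
| $D$ | $R_B\le\epsilon_B$ and $R_C\le\epsilon_C\implies R(h^Z\circ f)\le\epsilon^Z_{\max}$ |
| $E$ | $R_E\ge\epsilon_E$ |
| $F$ | $R_B\le\epsilon_B$ and $R_E\ge\epsilon_E\implies R(h)\ge\epsilon_{\min}$ |

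*Table 1. The remaining premise of $F$, that $P_X$ is the marginal of $P_{XY}$, is part of the setting.*

**Theorem 1** ([MOW16, Theorem 2]). *Suppose that $A$–$F$ hold together with probability at least $1-\delta$. Then with probability at least $1-\delta$, if the test passes, $\Delta R\ge\epsilon_{\min}-\epsilon^Z_{\max}$.*

## 4 The quantitative theorem: Cluster representation

Take $X=[0,1]^n$, $Y=\{0,1\}$ and the zero/one loss. Partition $X$ into $N=s^{-n}$ cubical *cells* of side $s$, where $1/s$ is an integer. Let $\gamma:=s\sqrt n$ be their diameter. (This is misprinted as $s/\sqrt n$ in [MOW16]; see Supplement C.1.)

**The learners.** Join two points of $S_u$ when their distance is at most $\gamma$, and let $k$ be the number of components of this graph. The test passes if $k\ge2$. The *cluster* $X_i$ is the union of the cells containing points of the $i$th component. Clusters are disjoint, because sample points in a common cell are adjacent.

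The map $f$ sends $X_i$ to the basis vector $e_i\in\mathbb R^k$, and all other points to $0$. Both $h$ and $h^Z$ minimize empirical risk over linear classifiers with an offset. Ties are broken arbitrarily.

**The assumptions.** Call a point *supported* if the density of $P_X$ is positive there. Write $x\sim x'$ if a finite chain of supported points leads from $x$ to $x'$ in steps of length at most $\gamma$.

Let $\mathcal X_A$ consist of the finite families of two or more disjoint regions whose points all lie within $\gamma$ of a supported point. This is the definition in [MOW16, Section 4.2]; see Supplement C.2 for a variant. Define:

- $R_A$, the infimum over families in $\mathcal X_A$ of the $P_X$-mass left uncovered;
- $R_B:=\Pr(x\sim x',\ y\ne y')$, for two independent draws from $P_{XY}$;
- $R_E$, the probability of the rarer label.

With $\epsilon_A:=\frac1{m_u}\left(N\log2+\log\frac3\delta\right)$ and $\epsilon_E\in(0,\frac12]$, the two assumptions of [MOW16] are
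$$R_A\le\epsilon_A\implies R_B=0,\qquad\text{and}\qquad R_E\ge\epsilon_E.\tag{1}$$

Finally, let $\beta=\beta(S_u)$ be a lower bound on the training error of $h_L$ on $S_u$, valid whenever $S_u$ is labeled according to a distribution with marginal $P_X$, $R_B=0$ and $R_E\ge\epsilon_E$. Supplement C.3 discusses how to compute one.

### 4.1 Cluster features lower the risk

The constants of [MOW16] are
$$\epsilon_{\min}:=\beta-\sqrt{\frac{8(n+1)\log\frac{2em_u}{n+1}+8\log\frac{12}\delta}{m_u}},\qquad \epsilon^Z_{\max}:=\epsilon_A+\alpha,$$
where, writing $\eta:=\delta/3$,
$$\alpha:=\max_{0\le t<1}\left(k+1-\eta(1-t)^{-m_l}\right)t.$$
Our proof produces the quantities
$$\tau:=\sqrt{\frac{\log(1/\eta)}{2m_u}},\qquad \mu(K,m):=1-\left(\frac{\eta}{2^K-1}\right)^{1/m}.$$

**Theorem 2.** *Assume (1). With probability at least $1-\delta$, if the test passes then*
$$\Delta R\ge\beta-\tau-\mu(N,m_u)-\mu(k,m_l),\tag{2}$$
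*and $\Delta R\ge\epsilon_{\min}-\epsilon^Z_{\max}$.*

The last inequality is [MOW16, Theorem 3], and (2) can be considerably stronger. For example, take that paper's parameters $\beta=0.2$, $s=0.1$, $n=k=2$, $\delta=0.05$, with $m_u=2000$ and $m_l=100$. The original bound is negative, whereas (2) gives $\Delta R\ge0.08$.

### 4.2 Risk with the learned features

The first lemma bounds the mass that a sample can miss.

**Lemma 3.** *Fix $K\ge1$ measurable sets and draw $m$ i.i.d. points. With probability at least $1-\eta$, the union of the sets containing none of these points has mass at most $\mu(K,m)$.*

Let $M_u$ be the total mass of the cells missed by $S_u$, which is the mass outside the clusters. Let $M_l$ be the total mass of the clusters missed by $S_l$. These two masses account for all errors.

**Lemma 4.** *If $R_B=0$, then $R(h^Z\circ f)\le M_u+M_l$ almost surely.*

### 4.3 Risk with the original inputs

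We may generate $S_u$ by drawing $m_u$ pairs from $P_{XY}$, independently of $S_l$, and hiding their labels. Let $\hat R_u(h)$ be the fraction of these pairs that $h$ misclassifies.

**Lemma 5.** *With probability at least $1-\eta$, $R(h)\ge\hat R_u(h)-\tau$.*

## 5 Conclusion

The risk gap for cluster features follows from two missing masses and the test error of one classifier. No capacity bound for the baseline is needed. In particular, (2) remains valid if the baseline minimizes empirical risk over any other class, with $\beta$ defined for that class.

# Supplementary material

## A Proofs of the main theorems

### A.1 Proof of Theorem 1

Suppose that $A$–$F$ hold and the test passes. Then $A$ supplies the premises of $B$ and $C$, whose conclusions, together with $E$, are the premises of $D$ and $F$. Subtracting the conclusion of $D$ from that of $F$ gives the bound. ∎

### A.2 Proof of Theorem 2

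Each of the inequalities
$$M_u\le\mu(N,m_u),\qquad M_l\le\mu(k,m_l),\qquad R(h)\ge\hat R_u(h)-\tau\tag{3}$$
fails with probability at most $\eta$. For the first, apply Lemma 3 to the cells. For the second, condition on $S_u$ and apply Lemma 3 to the clusters. The third is Lemma 5. So all three hold with probability at least $1-\delta$. Suppose that they do and that the test passes. We ignore null events.

The points of $S_u$ are supported, so the clusters form a member of $\mathcal X_A$. Using $1-u\le\log(1/u)$, we get
$$R_A\le M_u\le\mu(N,m_u)\le\epsilon_A.\tag{4}$$
By (1), $R_B=0$ and $R_E\ge\epsilon_E$. The definition of $\beta$ thus applies to the hidden labels. Every linear classifier has empirical risk at least $\beta$ on them, so $\hat R_u(h)\ge\beta$. Now (3) and Lemma 4 give (2).

It remains to compare constants. Since $2^k-1\le3^{k-1}\le\eta^{1-k}$,
$$\mu(k,m_l)\le1-\eta^{k/m_l}\le k\left(1-\eta^{1/m_l}\right)\le\alpha,$$
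where the last step takes $t=1-\eta^{1/m_l}$ in the definition of $\alpha$. Together with (4), this bounds the two $\mu$ terms by $\epsilon^Z_{\max}$.

If $2em_u\ge n+1$, the square root in $\epsilon_{\min}$ exceeds $\tau$, and we are done. Otherwise the original bound is vacuous whenever it is defined. Indeed, $k\ge2$ forces $N\ge2^n\ge n+1>2em_u$, so $\epsilon_A>2$ and $\epsilon_{\min}-\epsilon^Z_{\max}<-1\le\Delta R$. ∎

## B Proofs of the lemmas

### B.1 Proof of Lemma 3

Write $\mu=\mu(K,m)$. There are $2^K-1$ nonempty subfamilies of the given sets. A subfamily whose union has mass greater than $\mu$ is missed with probability at most $(1-\mu)^m=\eta/(2^K-1)$. Sum over these subfamilies. ∎

### B.2 Proof of Lemma 4

Draw a fresh pair $(x,y)$, and suppose that $x$ falls in a cluster $X_i$ visited by $S_l$. Almost surely all drawn points are supported. Each training pair $(x',y')$ with $x'\in X_i$ then satisfies $x\sim x'$: step from $x$ to a point of $S_u$ in its cell, follow the graph to the cell of $x'$, and step to $x'$. Since $R_B=0$, almost surely all these pairs have $y'=y$.

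Any labels $b_0,b_1,\dots,b_k\in\{0,1\}$ on $0,e_1,\dots,e_k$ are realized by the linear classifier
$$z\mapsto\mathbf 1\Big(b_0+\sum_{j=1}^k(b_j-b_0)z_j>\tfrac12\Big).$$
So if $h^Z(e_i)\ne y$, changing that prediction alone would lower the training error, which is impossible. Thus $x$ is classified correctly. By Fubini's theorem, for almost every pair of samples the errors in visited clusters have mass zero. The rest of $X$ has mass $M_u+M_l$. ∎

### B.3 Proof of Lemma 5

Condition on $h$, which is independent of $S_u$ and its hidden labels. Then $\hat R_u(h)$ is the mean of $m_u$ independent copies of a Bernoulli variable $\xi$ with mean $q=R(h)$.

The function $\psi(\lambda)=\log\mathbb Ee^{\lambda(\xi-q)}$ satisfies $\psi(0)=\psi'(0)=0$ and $\psi''(\lambda)=r(1-r)\le\frac14$, where $r=qe^\lambda/(1-q+qe^\lambda)$. Hence $\psi(\lambda)\le\lambda^2/8$. Markov's inequality with $\lambda=4\tau$ gives
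$$\Pr\big(\hat R_u(h)-q>\tau\big)\le e^{m_u(\lambda^2/8-\lambda\tau)}=e^{-2m_u\tau^2}=\eta.\qquad∎$$

## C Technical discussion of the original formulation

Both examples below have $n=2$, fixed $s$ and $\delta$, and $m_u=m_l=m\to\infty$. For bounded $k$ the original bound is then $\beta-o(1)$. In these examples only, we use the following fact [VC71]: the largest difference between the empirical and true risks of linear classifiers in the plane tends to zero in probability, uniformly over distributions.

### C.1 The radius $\gamma$

With the printed value $\gamma=s/\sqrt n$ and $n\ge2$, two components can occupy the same cell, and then $f$ is not well defined. The value $s\sqrt n$ is the one drawn in Figure 3 of [MOW16] and used in its Supplement E.1.

### C.2 The class $\mathcal X_A$

Our proof needs only that a successful test returns a member of $\mathcal X_A$. The original proof uses this too. However, Supplement E.3 of [MOW16] additionally requires the regions to be more than $\gamma$ apart, which the test does not check. If the test is made to check it, our proof applies unchanged to that smaller class. Requiring nonempty separated regions without checking makes the statement false, as follows.

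Take $s=\frac12$, so that $\gamma=1/\sqrt2$, and let $w=m^{-6}$. Let $P_X$ be uniform on the union of the strip $[0,1]\times[0,w]$ and its translate by $(0,\gamma)$. Let $y=\mathbf 1(x_1>\frac12)$, so that $R_E=\frac12$.

Suppose that a separated family leaves mass less than $\frac15$ uncovered. Then for some $z\in[0.3,0.7]\times[0,w]$, both $z$ and $z+(0,\gamma)$ are covered, necessarily by the same region. Every point of the strips is within $\gamma$ of one of these two points, so no other region meets the strips. But any point of a second region has mass at least $\frac14$ within distance $\gamma$, and that mass must be uncovered. This contradiction gives $R_A\ge\frac15$, so (1) holds for large $m$, its implication being vacuous.

Two sample points on different strips are adjacent with probability $O(\sqrt w)=O(m^{-3})$. So with probability tending to one, the test passes with one component per strip. Then $R(h^Z\circ f)=\frac12$, while $R(h)\to0$. Thus $\Delta R\to-\frac12$, contradicting the bound with the valid choice $\beta=0$.

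### C.3 Computing $\beta$

Theorem 2 takes $\beta$ to be a valid lower bound, as does the statement of [MOW16, Theorem 3]. Supplement E.6 of that paper proposes a particular value $\beta_{\rm pair}$. It is the smallest number of errors that a linear classifier makes in separating the sample points of two clusters, minimized over pairs of clusters and divided by $m_u$.

**If $\epsilon_E>\epsilon_A$, Theorem 2 holds with $\beta=\beta_{\rm pair}$.** Work on the event used in A.2, where $R_B=0$. Any two supported points of a cluster are related by $\sim$, so only one label has positive mass in that cluster. The hidden labels agree with it, because almost surely each sampled pair (cell, label) has positive mass. By (4), $M_u<\epsilon_E$, so both labels occur among the clusters. Hence $\hat R_u(h)\ge\beta_{\rm pair}$, which is all the proof uses about $\beta$.

**Some such restriction is necessary.** Take $s=\frac1{10}$ and $\epsilon_E=m^{-2}$. Spread mass $\epsilon_E$ uniformly on $[0,0.1]^2$, with label $1$. Divide the remaining mass equally between uniform distributions on the disc $r\le0.1$ and the annulus $0.3\le r\le0.4$, both with label $0$, where $r$ is the distance to the center of $X$. The three pieces are more than $\gamma$ apart, so (1) holds.

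With probability tending to one, the sample graph has exactly two components, from the disc and the annulus. One side of any line contains at least half of each, so $\beta_{\rm pair}\ge\frac14-o(1)$. Yet the constant classifier $0$ has risk $m^{-2}$, so $\Delta R\le R(h)\to0$.
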